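# The Best Bellman Equation for Fairness in Multi-Agent Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\alpha$-fair objective of an $N$-agent Markov decision process (MDP) does not obey Bellman's equation. We ask how well backward induction can do if the value of a state may be any string of $\mathrm{poly}(N)$ bits and the backup may be any function. For every fixed $\alpha\in(0,\infty]$ and horizon $H\ge2$, we show that the best approximation ratio is $\Theta(N^{\gamma})$ for an explicit exponent $\gamma=\gamma(\alpha,H)$, up to a logarithmic factor at $\alpha=1$. For all $\alpha\ge1$, which includes proportional and max-min fairness, $\gamma=1-2^{1-H}$. A recursion with $2N$ numbers per state attains this ratio, and any smaller exponent requires $\exp(N^{\Omega(1)})$ bits. As $H$ grows, $\gamma$ tends to $\alpha/(1-\alpha)$ for $\alpha\le1/2$ and to $1$ otherwise. These are the exponents obtained by ignoring fairness and by serving one random agent. The lower bound also holds when a whole layer of states is processed jointly.

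## 1 Introduction

In a classical MDP, one number per state summarizes the future, and one backward pass computes all these numbers. Fairness breaks this structure. Consider a scheduler that must choose between two groups of jobs late in an episode. The fair choice depends on which jobs are served elsewhere in the MDP, and a backward pass has not yet seen those states.

Ju, Ghosh and Shroff [1] study the maximization of an $\alpha$-fair function of the agents' expected returns. Since Bellman's equation fails for it, they solve a single convex program over the occupancy measures of the whole MDP.

The failure of one equation does not rule out others. Backward induction is exact if each state stores its entire set of attainable value vectors, but that set can be exponentially complex in $N$. At the other extreme are two cheap recursions. The *utilitarian* one maximizes the sum of the returns. *Random dictatorship* solves each agent's own Bellman equation and follows the optimal policy of a uniformly random agent. One would expect a rich value representation to do much better than these. This leads to our question:

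> *How fair a policy can any Bellman recursion find, if the value of a state has size polynomial in the number of agents?*

**Our Contributions**:

- We give a recursion with $2N$ numbers per state and approximation ratio $O(N^{\gamma(\alpha,H)})$ (Theorem 1).
- We prove a matching lower bound for all recursions, including randomized and computationally unbounded ones (Theorem 2). For long horizons, no compact recursion improves on the exponent of the better cheap recursion.
- We extend the lower bound to methods that compute the value table of a layer jointly, as fitted value iteration does (Theorem 3).

## 2 Related Work

**Fairness in MDPs**: The algorithms of [1] and of Mandal and Gan [2] optimize over the whole MDP. Thus fair planning is computationally tractable. Our lower bounds concern the information that one backward pass can carry.

**Multi-objective dynamic programming**: Set-valued Bellman equations go back to White [3]. See [4] for convex hull value iteration and [5] for a recent treatment. Grid approximations [6, 7] achieve high accuracy with size exponential in the number of objectives. So does reward-aware value iteration [8], which treats the different objective of expected welfare. To our knowledge, the accuracy attainable at polynomial size had not been determined.

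**Limits of dynamic programming**: Marthe, Garivier and Vernade [9] characterize the functionals of a scalar return that distributional dynamic programming optimizes exactly. We allow approximation and arbitrary representations.

**Sketching**: One XOS function on $N$ items can be summarized in polynomial size within a factor of about $\sqrt N$, and this is tight [10, 11]. A similar factor is achievable for a stream of convex hull updates [12]. This is the phenomenon behind our case $H=2$, $\alpha\ge1$. An MDP alternates convex hulls with averages, and we determine how the loss compounds.

**Communication lower bounds**: Hiding useful sets among shared decoys is an idea from the auction and matching lower bounds of Dobzinski, Nisan and Oren [13]. Recursive versions are due to Alon, Nisan, Raz and Weinstein [14] and Assadi [15]. A single level of our instance closely follows Assadi's simultaneous construction, with the polynomial designs of [16] as the set family. Their recursions run over rounds of interaction, and the bounds weaken with depth. Ours runs over successive compressions, and the bound strengthens with depth.

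## 3 Background: Fairness on a Multiplicative Scale

For $x\in\mathbb R_+^N$, define
$$W_\alpha(x)=\Big(\frac1N\sum_{i=1}^N x_i^{1-\alpha}\Big)^{1/(1-\alpha)}.$$
We take $W_1$ to be the geometric mean (proportional fairness) and $W_\infty$ the minimum (max-min fairness). This is an increasing transformation of the objective in [1], so the optimal policies are the same. Losing a factor $R$ in $W_\alpha$ is as bad as dividing every agent's return by $R$.

We write $\bar x$ for the arithmetic mean and $x(G)=\sum_{i\in G}x_i$. Inequalities and minima of vectors are coordinatewise. For $\alpha<1$, put $\beta=\alpha/(1-\alpha)$.

## 4 System Model

We use the finite-horizon model of [1], with known parameters. There are $N\ge2$ agents, $S$ states, $A$ actions, a horizon $H\ge2$, an initial state $s_1$ and transition probabilities $p_h(s'|s,a)$. The reward vectors satisfy $r_h(s,a)\in[\epsilon/H,1]^N$, where $0<\epsilon\le1$. Policies may be randomized and history-dependent. The vector of expected returns from $s_1$ is $V^\pi$, and $\mathrm{OPT}=\max_\pi W_\alpha(V^\pi)$.

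### 4.1 Bellman recursions

**Definition 1.** A *$B$-bit Bellman recursion* computes a string $Z_h(s)\in\{0,1\}^B$ for each $h=H,\dots,2$ and each state $s$. This string is an arbitrary function of

- $h$, $s$, $r_h(s,\cdot)$ and $p_h(\cdot|s,\cdot)$, and
- for $h<H$, the strings $Z_{h+1}(s')$ of the states reachable from $s$ in one step.

The first action is chosen from the same data at $(1,s_1)$. Later actions may be chosen in any way. All functions may depend on $N,S,A,H,\alpha,\epsilon$ and on a shared random seed.

The freedom in the later actions only strengthens our lower bounds. Our algorithm acts on local data at every step.

### 4.2 Performance evaluation

Let $V$ be the value vector of the resulting policy, averaged over the seed. The *ratio* of a recursion is the supremum of $\mathrm{OPT}/W_\alpha(V)$ over all MDPs with the given $N,H,\epsilon$. As in the classical equation, the size $B$ of a value does not grow with $S$ or $A$.

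Put $L=H-1$ and $\alpha_0=\min\{\alpha,1\}$, and define
$$b=\frac1{2\alpha_0},\qquad \sigma=\sum_{j=0}^{L-1}b^j,\qquad \boxed{\ \gamma(\alpha,H)=\frac1{2b-1+2/\sigma}\ }.$$

| | $H=2$ | $H=3$ | $H=4$ | $H\to\infty$ |
|---|---|---|---|---|
| $\alpha=1/4$ | $1/5$ | $3/11$ | $7/23$ | $1/3$ |
| $\alpha=1/2$ | $1/3$ | $1/2$ | $3/5$ | $1$ |
| $\alpha\ge1$ | $1/2$ | $3/4$ | $7/8$ | $1$ |

## 5 Algorithm

### 5.1 A recursion with one fair point and $N$ dictators

We index steps by their *level* $t=H+1-h$, the number of actions left. A state stores two vectors $\hat v_t(s),\hat m_t(s)\in\mathbb R_+^N$, both zero at $t=0$. Let $I_t(s)$ be the set of nonnegative vectors dominated by a convex combination of the $N+1$ *generators*
$$\hat v_t(s),\quad \hat m_{t,1}(s)e_1,\ \dots,\ \hat m_{t,N}(s)e_N.$$
The backup $J_t(s)$ is the compact convex set of all $y\ge0$ such that
$$y\le\sum_a\pi_a\Big(r_h(s,a)+\sum_{s'}p_h(s'|s,a)\,y_{a,s'}\Big)\tag{1}$$
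for some distribution $\pi$ on actions and some $y_{a,s'}\in I_{t-1}(s')$.

**Algorithm 1.**

1. For $t=1,\dots,L$ and every state $s$:
   - let $v$ maximize $W_{\alpha_0}$ on $J_t(s)$;
   - let $m_i=\max\{y_i:y\in J_t(s)\}$ for each $i$;
   - round all coordinates down to integer powers of $\kappa=1+1/H$, and store the results as $\hat v_t(s),\hat m_t(s)$.
2. Start at $s_1$ with a *promise* $y$ that maximizes $W_\alpha$ on $J_H(s_1)$.
3. At each step, write the promise as in (1), play $a\sim\pi$ and observe $s'$. Draw the next promise from a distribution on the generators at $s'$ whose mean dominates $y_{a,s'}$.

Each $m_i$ is an ordinary Bellman backup, and $v$ solves a convex program with $O(NSA)$ variables.

**Theorem 1.** *Algorithm 1 is a Bellman recursion with $B=O\big(N\log(H\log(2H/\epsilon))\big)$. Its ratio is at most*
$$11\,N^{\gamma}\quad\text{if }\alpha\ge1,\qquad\qquad 11\cdot2^{\beta}H\,N^{\gamma}\quad\text{if }0<\alpha<1.$$

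The proof is in Appendix B.

**Remark 1.** For $\alpha\ge1$, the backward pass uses proportional fairness, and $\alpha$ enters only at $s_1$. One pass therefore serves all these objectives, including max-min fairness.

### 5.2 Proof outline of Theorem 1

First, the optimality condition for $v$ implies that few agents can receive much more in a feasible vector than they receive in $v$. Their dictator generators cover them, and a multiple of $v$ covers the rest. For $\alpha\ge1$, balancing the two costs turns a loss $g$ at one level into a loss of order $\sqrt{gN}$ at the next.

Second, for $\alpha<1$ we apply this argument only to agents with a large share of the welfare of $v$. The others have a small total return. We carry that return as an additive error, which accumulates only linearly in $H$.

## 6 Limits of Bellman Recursions

### 6.1 A matching lower bound

**Theorem 2.** *Fix $\alpha\in(0,\infty]$ and $H\ge2$. There is $c=c(\alpha,H)>0$ such that, for all $N\ge2$, $B\ge1$ and $\epsilon\le N^{-2}$, every $B$-bit Bellman recursion has ratio at least*
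$$\frac{c\,N^{\gamma}}{(1+\log_NB)^{H-1}}.$$
*For $\alpha=1$, replace $N^\gamma$ by $(N/\log N)^\gamma$. The hard MDPs are trees of size polynomial in $N$ and $B$.*

The proof is in Appendix C. For $B=\mathrm{poly}(N)$ the denominator is constant, so at $\epsilon=N^{-2}$ the bound matches Theorem 1. For fixed $\delta>0$ and large $N$, a ratio of $N^{\gamma-\delta}$ requires $B\ge\exp(N^{\delta/H})$.

**Remark 2.** At every horizon, random dictatorship has ratio at most $N$, since it gives each agent a $1/N$ fraction of that agent's best return. For $\alpha<1$, the utilitarian policy has ratio at most $N^\beta$, by Lemma 4. Rounding as in Algorithm 1 costs a constant factor. On the other hand,
$$\lim_{H\to\infty}\gamma(\alpha,H)=\begin{cases}\beta,&\alpha\le1/2,\\ 1,&\alpha\ge1/2.\end{cases}$$
Thus no compact recursion improves on these exponents uniformly in $H$.

### 6.2 Proof sketch of Theorem 2

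Each state has many actions, and each action serves a small set of agents. One planted action serves a *target* set. The others mostly serve *decoys*, who are shared by all states of that level and gain little from further service. A single state cannot tell targets from decoys, so its string reveals almost nothing about the planted action. Each level has its own decoys, which makes the losses compound. For $\alpha<1$, service to the decoys still contributes to welfare. This limits their number and produces the dependence of $\gamma$ on $\alpha$.

## 7 Sharing Information Across a Layer

Function approximation lets the value of one state depend on data at other states. The next definition permits any such dependence within one backward pass.

**Definition 2.** A *layerwise $B$-bit recursion* computes, for $h=H,\dots,2$, one string $Z_h\in\{0,1\}^{SB}$ from the full tables $r_h,p_h$ and from $Z_{h+1}$. Its first action is chosen from $r_1,p_1,Z_2$. Everything else is as in Definition 1.

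**Theorem 3.** *The bound on the ratio in Theorem 2 also holds for layerwise $B$-bit recursions.*

The proof, in Appendix D, hides the tree among many similar states. These instances are no longer of polynomial size.

## 8 Conclusion and Future Work

We determined the best exponent achievable by compact backward induction, for every fairness level and horizon. A factor $(\log N)^\gamma$ remains between our bounds at $\alpha=1$, and we have not optimized the dependence of the constants on $H$. The corresponding exponents for two or more passes remain open.

---

# Supplemental Material

## A Useful Lemmas

We use the standard facts that the power mean $W_\alpha$ is monotone, concave and positively homogeneous, and that $W_\alpha(x)\le\bar x$.

**Lemma 4.** *For $\alpha<1$, we have $\bar x\le N^\beta W_\alpha(x)$ and $W_\alpha(x+y)\le2^\beta(W_\alpha(x)+W_\alpha(y))$.*

*Proof.* The map $u\mapsto u^{1-\alpha}$ is subadditive and concave. Hence $\sum_ix_i^{1-\alpha}\ge(N\bar x)^{1-\alpha}$, which is the first claim. The second follows from
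$$W_\alpha(x+y)^{1-\alpha}\le W_\alpha(x)^{1-\alpha}+W_\alpha(y)^{1-\alpha}\le2^\alpha\big(W_\alpha(x)+W_\alpha(y)\big)^{1-\alpha}.\qquad\square$$

The upper and lower bounds use the same scales. For $n>1$ and $1\le t\le L$, put
$$k_t=n^{\gamma b^{t-1}/\sigma},\qquad g_0=1,\qquad g_t=g_{t-1}k_t,\qquad d_t=g_{t-1}k_t^2,\qquad R=g_L=n^\gamma.\tag{2}$$

**Lemma 5.** *We have $d_t=n(g_{t-1}/R)^{2b-1}\le n$. In particular, $d_t=n$ if $\alpha\ge1$, and $g_{t-1}(n/d_t)^\beta=R$ if $\alpha<1$.*

*Proof.* Let $u=\log_ng_{t-1}=(\gamma/\sigma)\sum_{j<t-1}b^j$. Then $\log_nk_t=\gamma/\sigma+(b-1)u$, so $\log_nd_t=2\gamma/\sigma+(2b-1)u$. By the definition of $\gamma$, we have $2\gamma/\sigma=1-(2b-1)\gamma$. Finally, $2b-1$ equals $0$ for $\alpha\ge1$ and $1/\beta$ for $\alpha<1$. $\square$

The next lemma is the usual information bound for the indexing problem. We write $\mathrm{TV}$ for total variation distance.

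**Lemma 6.** *Let $f_1,\dots,f_M$ be independent and uniform on a finite set, and let $Z$ be a random variable with at most $2^{B'}$ values. Let $a\in[M]$ and $f$ be uniform, independent of each other and of $(Z,f_1,\dots,f_M)$. Then*
$$\mathrm{TV}\big((Z,a,f_a),(Z,a,f)\big)\le\sqrt{B'/(2M)}.$$

*Proof.* The Kullback–Leibler divergence is $M^{-1}\sum_aI(f_a;Z)$. By independence, this is at most $M^{-1}I(f_1,\dots,f_M;Z)\le B'\ln2/M$. Apply Pinsker's inequality. $\square$

## B Proof of Theorem 1

Every point of $J_t(s)$ is dominated by a point of $J_t(s)\cap[\epsilon/H,H]^N$. Hence all coordinates of $v$ and $m$ lie in $[\epsilon/H,H]$. Each rounded coordinate has $O(H\log(2H/\epsilon))$ possible values, which gives the bound on $B$.

Every generator of $I_t(s)$ lies in $J_t(s)$. By induction on $t$, step 3 is well defined and its expected return dominates the promise. The algorithm therefore has welfare at least
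$$W^*=\max_{y\in J_H(s_1)}W_\alpha(y).$$
It remains to compare $W^*$ with $\mathrm{OPT}$. Use the scales (2) with $n=N$.

**Lemma 7.** *Let $1\le t\le L$, and let $v,m$ be the unrounded vectors computed at $(t,s)$. For each $y\in J_t(s)$ there are $y'\in I_t(s)$ and $z\ge0$ such that*
$$\min\{4g_{t-1}y,\ m\}\le4\kappa g_t\,y'+z,\qquad \bar z\le4R\,W_\alpha(v).$$
*If $\alpha\ge1$, we can take $z=0$.*

*Proof.* Put $\mu_i=v_i^{1-\alpha_0}/\sum_jv_j^{1-\alpha_0}$. The optimality condition $\sum_iv_i^{-\alpha_0}(y_i-v_i)\le0$ reads
$$\sum_i\mu_i\,\frac{y_i}{v_i}\le1.\tag{3}$$
Let $P=\{i:\mu_i<1/d_t\}$ and $E=\{i\notin P:y_i>k_tv_i/2\}$. By (3), $|E|\le2d_t/k_t=2g_t$. Considering $E$, $P$ and the remaining agents separately gives
$$\min\{4g_{t-1}y,\ m\}\le2g_tv+\sum_{i\in E}m_ie_i+z,\qquad z=4g_{t-1}\sum_{i\in P}y_ie_i.$$
The coefficients of $v$ and of the vectors $m_ie_i$ sum to at most $4g_t$. Rounding loses at most a factor $\kappa$, so these terms together belong to $4\kappa g_tI_t(s)$.

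If $\alpha\ge1$, then $\mu_i=1/N=1/d_t$, so $P$ is empty. If $\alpha<1$, then $v_i=(N\mu_i)^{1+\beta}W_\alpha(v)$. For $i\in P$ this gives
$$v_i/\mu_i\le N(N/d_t)^\beta W_\alpha(v).$$
By (3), $y(P)$ obeys the same bound. Lemma 5 now gives $\bar z\le4g_{t-1}(N/d_t)^\beta W_\alpha(v)=4RW_\alpha(v)$. $\square$

**Lemma 8.** *Let $0\le t\le L$, and let $x$ be the value vector of any policy started at $s$ at level $t$. Then $x\le\kappa^t\hat m_t(s)$. Moreover, there are $y\in I_t(s)$ and $z\ge0$ such that*
$$x\le\kappa^t(4g_ty+z),\qquad\bar z\le4tR\,W_\alpha(\hat v_t(s)),$$
*with $z=0$ if $\alpha\ge1$.*

*Proof.* The case $t=0$ is trivial. For $t\ge1$, write
$$x=\sum_a\pi_a\Big(r_h(s,a)+\sum_{s'}p_h(s'|s,a)x_{a,s'}\Big),$$
where the $x_{a,s'}$ are continuation values. Since $\hat m_{t-1,i}(s')e_i\in I_{t-1}(s')$, the induction hypothesis gives $\kappa^{1-t}x\le m$. This proves the first claim.

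Next, average the decompositions of the $x_{a,s'}$. Since $4g_{t-1}\ge1$, we obtain
$$\kappa^{1-t}x\le4g_{t-1}y+z,\qquad y\in J_t(s),\qquad\bar z\le4(t-1)R\max_{J_t(s)}W_\alpha,\tag{4}$$
with $z=0$ if $\alpha\ge1$. The bound on $\bar z$ uses the concavity of $W_\alpha$ and the fact that $\sum_{a,s'}\pi_ap_h(s'|s,a)\hat v_{t-1}(s')\in J_t(s)$.

Combining the two bounds on $x$ and applying Lemma 7,
$$\kappa^{1-t}x\le\min\{4g_{t-1}y,m\}+z\le4\kappa g_ty'+z'+z.$$
For $\alpha\ge1$, both error terms vanish. For $\alpha<1$, the maximum in (4) is $W_\alpha(v)$, so the mean of $z'+z$ is at most $4tRW_\alpha(v)\le4\kappa tRW_\alpha(\hat v_t(s))$. Dividing by $\kappa$ completes the induction. $\square$

The derivation of (4) also applies at $t=H$ and $s=s_1$. Take $x$ optimal, and recall that $g_L=R$ and $\kappa^L<e$. For $\alpha\ge1$, we get $\mathrm{OPT}\le4eRW^*$. For $\alpha<1$, Lemma 4 and $W_\alpha(z)\le\bar z$ give
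$$\mathrm{OPT}\le e\,2^\beta(4R+4LR)W^*=4e\,2^\beta HRW^*.$$
Since $4e<11$, Theorem 1 follows. $\square$

## C Proof of Theorem 2

Below, $C$ denotes constants depending only on $\alpha$ and $H$. We may assume that $N$ is large, since every ratio is at least $1$.

### C.1 The random instance

**Parameters.** Let $n=N/(2L)$ if $\alpha\ne1$, and $n=N/(L\log_2N)$ if $\alpha=1$. Round each $k_t$ in (2) down to a power of two, and recompute $g_t,d_t$ from the rounded values. Keep $R=n^\gamma$. By Lemma 5,
$$\sum_td_t\le Ln,\qquad g_L\ge2^{-L}R,\qquad\text{and for }\alpha<1,\quad\frac{d_t^\beta}{g_{t-1}}\le\frac{2^LN^\beta}R.\tag{5}$$
Let $A=BN^4$. Let $\Lambda$ be the least integer with $k_t^\Lambda\ge2LNA^{L+1}$ for all $t$. Since $k_t=N^{\Omega(1)}$, we have $\Lambda\le C(1+\log_NB)$.

Let $\mathbb F_t$ be the field with $k_t$ elements, and let $\mathcal P_t$ be the set of its $k_t^\Lambda$ formal polynomials of degree less than $\Lambda$. Distinct members agree at fewer than $\Lambda$ points.

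We specify *base rewards* in $[0,1/2]$, which are zero unless stated otherwise. The actual rewards are the base rewards plus $N^{-2}/H$. This adds $N^{-2}$ to every agent's return under every policy.

**Queries and frames.** A level-$t$ *query* is a tuple $q=(T,D_1,\dots,D_t)$ of disjoint sets of agents, with $|T|=g_t$ and $|D_j|=d_j-g_j$. Here $T$ is the target and the $D_j$ are the decoys.

A level-$t$ *frame* is a tuple $\tau=(X,D_1,\dots,D_{t-1})$. The array $X$ assigns a block of $g_{t-1}$ agents to each cell of $\mathbb F_t\times\mathbb F_t$. The $D_j$ have the sizes above, and all blocks and decoy sets are disjoint.

A frame $\tau$ and a polynomial $f\in\mathcal P_t$ define a query $q(\tau,f)$. Its target is the union of the blocks $X(\xi,f(\xi))$ over $\xi\in\mathbb F_t$, and $D_t$ is the union of the other blocks. By symmetry under permutations of the agents, every query arises from equally many pairs $(\tau,f)$.

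**Expansions.** The *plain expansion* of a level-$t$ query $q$ is the following random subtree.

1. Draw $(\tau,f^*)$ uniformly subject to $q(\tau,f^*)=q$.
2. Draw independent uniform polynomials $f_1,\dots,f_A\in\mathcal P_t$, one per action.
3. If $t=1$, the blocks are single agents, and action $a$ pays $1/k_1$ to each agent $X(\xi,f_a(\xi))$.
4. If $t>1$, action $a$ moves uniformly to one of $k_t$ new states. State $\xi$ is an independent plain expansion of $(X(\xi,f_a(\xi)),D_1,\dots,D_{t-1})$.

The *planted expansion* also draws a uniform action $a^*$ and sets $f_{a^*}=f^*$. The successors of $a^*$ are planted expansions, and all other successors are plain.

**The root.** Draw uniformly random disjoint sets $D_1,\dots,D_L,T_1,\dots,T_\ell$, with $|T_j|=g_L$ and $\ell$ as large as possible. Let $U=\bigcup_jT_j$. Then
$$N-|U|\le\sum_td_t\le Ln.\tag{6}$$
Each action at $s_1$ moves uniformly to one of its own $\ell$ successors. These are independent expansions of the queries $(T_j,D_1,\dots,D_L)$. They are planted for one uniformly random action $a^\circ$ and plain for the others. If $\alpha\ge1$, every action at $s_1$ also pays $1/N$ to each agent outside $U$.

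The shape of the tree and the names of its states are fixed. Only the rewards are random. Each level has at most $NA^L$ states.

### C.2 Only the planted action serves the targets well

Call a plain expansion *clean* if $f_a\ne f^*$ for every action at every one of its states. Call the instance clean if the expansions under all root actions other than $a^\circ$ are clean. By the choice of $\Lambda$ and a union bound, this has probability at least $1/2$.

**Lemma 9.** *In any expansion of $(T,D_1,\dots,D_t)$, the base value vector $x$ of every policy is a probability vector supported on $T\cup D_1\cup\dots\cup D_t$. In a planted expansion, some policy has $x=\mathbf 1_T/g_t$. In a clean plain expansion, every policy satisfies*
$$x(T)\le\Lambda^t/g_t,\qquad x(D_j)\le\Lambda^{j-1}/g_{j-1}\quad(1\le j\le t).$$

*Proof.* We use induction, treating a level-$0$ query $(\{i\})$ as the vector $e_i$. The value of a policy starting with action $a$ is an average of $k_t$ successor vectors. Vector $\xi$ is supported on $X(\xi,f_a(\xi))\cup D_1\cup\dots\cup D_{t-1}$. This gives the first claim, and always playing the planted action gives the second.

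In the clean case, vector $\xi$ has mass at most $\Lambda^{t-1}/g_{t-1}$ on its block. This bounds $x(D_t)$, and the bounds for $j<t$ are inherited. Fewer than $\Lambda$ of the $k_t$ blocks lie in $T$, and the others are disjoint from $T$. Hence $x(T)\le(\Lambda/k_t)\Lambda^{t-1}/g_{t-1}=\Lambda^t/g_t$. Mixing over actions preserves all these bounds. $\square$

### C.3 The recursion rarely finds the planted action

**Lemma 10.** *The first action equals $a^\circ$ with probability at most $H/N$.*

*Proof.* Fix the seed, including any randomness used for the first action. At a given level-$t$ position in the tree, consider the total variation distance between the laws of its string under the planted and plain expansions of $q$. Average this over a uniform query $q$, and let $\delta_t$ be the maximum over positions. With $\delta_0=0$, we claim that
$$\delta_t\le k_t\delta_{t-1}+\sqrt{B/A}.\tag{7}$$
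Introduce the *half-planted* expansion, which sets $f_{a^*}=f^*$ but has only plain successors.

*Planted versus half-planted.* For $t=1$ these coincide. Otherwise, condition on $\tau$, $a^*$ and the polynomials of the top state. The successors' strings are then independent, and only the $k_t$ under $a^*$ change their laws. By symmetry, each of their queries is marginally uniform and independent of $a^*$. The average distance is therefore at most $k_t\delta_{t-1}$.

*Half-planted versus plain.* Since $q$ is uniform, $\tau$ and $f^*$ are independent and uniform. They determine $q$, so it suffices to compare the laws of $(\tau,f^*,Z)$, where $Z$ is the string of the top state. In the plain expansion, $f^*$ is independent of $(\tau,Z)$. The half-planted law of $(\tau,f^*,Z)$ equals the plain law of $(\tau,f_a,Z)$ for a uniform action $a$. Lemma 6, applied conditionally on $\tau$, bounds the distance by $\sqrt{B/A}$.

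This proves (7), and hence $\delta_L\le Lg_L\sqrt{B/A}$.

Now replace the $\ell$ planted expansions at the root by plain ones. Given $a^\circ$ and the sets drawn at the root, the successors' strings are independent, and each query is marginally uniform. The joint law of $a^\circ$ and the data seen by the root therefore changes by at most
$$\ell\delta_L\le LN\sqrt{B/A}=L/N.$$
After the replacement, $a^\circ$ is independent of the MDP. The probability of playing it was thus at most $1/A+L/N\le H/N$. $\square$

### C.4 Comparing the welfare

By Lemma 10, there is a clean instance on which the recursion plays $a^\circ$ with probability at most $2H/N$. We only use the weaker bound $3H/N$, so that this subsection also applies in Appendix D.

Let $x$ be the recursion's actual value vector on this instance. Put $\eta=(3H+1)/N$, which covers the contributions of $a^\circ$ and of the added constant rewards. Lemma 9 and (5) give
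$$x(U)\le\nu:=\Lambda^L/g_L+\eta\le C\Lambda^L/R.$$
By (6), $|U|\ge N/2$. The planted policy gives each agent in $U$ at least $1/|U|$. For $\alpha<1$, this yields $\mathrm{OPT}\ge2^{-\beta}/N$. For $\alpha\ge1$, the reward at the root covers the other agents, so $\mathrm{OPT}\ge1/N$.

It remains to show that $W_\alpha(x)\le C\Lambda^L/(NR)$.

**Case $\alpha>1$.** Dropping the agents outside $U$ from the sum and applying Jensen's inequality gives
$$W_\alpha(x)\le(N/|U|)^{1/(\alpha-1)}\,\frac{x(U)}{|U|}\le\frac{C\nu}N.$$
This also holds for $\alpha=\infty$.

**Case $\alpha=1$.** Let $u=|U|/N$. By (6), $1-u\le1/\log_2N$. The agents outside $U$ receive at most $3$ in total. The arithmetic–geometric mean inequality in each of the two groups gives
$$W_1(x)\le\Big(\frac\nu{uN}\Big)^u\Big(\frac3{(1-u)N}\Big)^{1-u}\le\frac{6\nu^u}N\le\frac{12\nu}N.$$
The last step uses $\nu\ge1/N$.

**Case $\alpha<1$.** Lemma 9 gives $x(D_t)\le\Lambda^L/g_{t-1}+\eta$. The agents outside $U$ and all the $D_t$ receive at most $\eta$ in total. By (5) and $R\le N$, each of these $L+2$ groups $G$ satisfies
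$$|G|^\beta x(G)\le C\Lambda^LN^\beta/R.$$
By concavity, $\sum_{i\in G}x_i^{1-\alpha}\le(|G|^\beta x(G))^{1-\alpha}$. Summing over the groups gives
$$W_\alpha(x)\le\Big(\frac{L+2}N\Big)^{1+\beta}\frac{C\Lambda^LN^\beta}R,$$
as required.

In every case the ratio is at least $R/(C\Lambda^L)$. Substituting $R=n^\gamma$ and the bound on $\Lambda$ proves Theorem 2. $\square$

## D Proof of Theorem 3

Keep the parameters of Appendix C. Let $S\to\infty$ through common multiples of the numbers of frames at the $L$ levels. All $o(1)$ terms refer to this limit.

**The instance.** At each level $t\le L$, assign frames to the $S$ states so that every frame occurs equally often. A *slot* is a triple $(s,a,f)$ with $f\in\mathcal P_t$. Its query is $q(\tau_s,f)$, where $\tau_s$ is the frame of $s$. Let $\Omega(q)$ be the set of slots with query $q$. At a given level, these sets have equal size.

Generate the MDP from the root down, drawing the root's sets and $a^\circ$ as before. Give every pair $(s,a)$ at every level $t\le L$ an independent uniform polynomial $f_{s,a}$. Define rewards and successor queries as in Appendix C. Whenever a successor with query $q$ is needed, draw a uniform slot from $\Omega(q)$, called a *pointer*, and use its state as the successor.

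Mark the pointers of $a^\circ$. To *plant* at a marked pointer $(s,a,f)$, overwrite $f_{s,a}$ by $f$, then draw and mark the pointers of that action. A level has at most $N$ marked pointers. Their queries have disjoint targets and the same decoys, so their states are distinct.

Let $\mathbb P_t$ be the law obtained by planting only at levels $t,\dots,L$. Our hard distribution is $\mathbb P_1$. Under $\mathbb P_{L+1}$, nothing is planted and $a^\circ$ is independent of the MDP.

**Comparing $\mathbb P_t$ and $\mathbb P_{t+1}$.** Let $\omega_1,\dots,\omega_w$, with $w\le N$, be the marked pointers into level $t$. Let $\mathcal E$ comprise all other random choices above level $t$. It has the same law in both experiments. It determines the distinct queries $q_1,\dots,q_w$ of these pointers, each of which is marginally uniform.

Let $Y$ be the array of level-$t$ polynomials, and let $Z$ be the string computed at that level. Fix the seed, the lower levels, and the independent randomness used to draw pointers out of level $t$. Then $Z$ is a function of $Y$. Both $a^\circ$ and the first action are functions of $(\mathcal E,\omega,Z)$.

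Call a slot $(s,a,f)$ *present* if $f_{s,a}=f$. Under $\mathbb P_{t+1}$, the array $Y$ is uniform and independent of $(\mathcal E,\omega)$. Given $\mathcal E$, the $\omega_j$ are independent and uniform in $\Omega(q_j)$. Relative to this law, the law of $(\mathcal E,\omega,Y)$ under $\mathbb P_t$ has density
$$\prod_{j=1}^w|\mathcal P_t|\,\mathbf 1\{\omega_j\text{ is present}\}.$$
By the law of large numbers, the fraction of present slots in each $\Omega(q)$ tends in probability to $1/|\mathcal P_t|$. So $\mathbb P_t$ is within $o(1)$ of the following experiment: draw $\mathcal E$ and a uniform $Y$ independently, then draw each $\omega_j$ independently and uniformly among the *present* slots of $\Omega(q_j)$.

Change the pointers from present slots to uniform slots, one at a time. Let $Z^+$ consist of $Z$ and one additional random present slot from every $\Omega(q)$. (With probability $o(1)$ some set has none, and we then use any slot.) The variable $Z^+$ is independent of $\mathcal E$, and it has $SB+O(\log S)\le2SB$ bits.

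In the step that changes $\omega_j$, all other pointers can be generated from $(\mathcal E,Z^+)$. Given $\mathcal E$, the law of $(Z^+,\omega_j)$ depends only on $q_j$, and $\omega_j$ determines $q_j$. The step therefore costs at most the distance between the two laws of $(Z^+,\omega_j)$. Since $q_j$ is uniform, these are, up to $o(1)$, the laws of
$$(Z^+,s,a,f_{s,a})\qquad\text{and}\qquad(Z^+,s,a,f),$$
with $s,a,f$ uniform and independent. Lemma 6 with $M=SA$ and $B'=2SB$ bounds their distance by $\sqrt{B/A}$.

**Conclusion.** Summing over pointers and levels, the probability of playing $a^\circ$ under $\mathbb P_1$ is at most
$$1/A+LN\sqrt{B/A}+o(1)\le H/N+o(1).$$
The number of pointers reachable from $s_1$ is bounded independently of $S$. With probability $1-o(1)$, they lead to distinct states at each level. The reachable part can then be coupled with the tree of Appendix C, so it is a clean tree with probability at least $1/2-o(1)$.

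For large $S$, there is therefore an instance whose reachable part is a clean tree and on which $a^\circ$ is played with probability at most $3H/N$. Appendix C.4 applies unchanged, and Theorem 3 follows. $\square$
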